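# Gâteaux Differentiability Spaces: The Subspace Problem and Subdifferential Characterizations of Quasiconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subdifferential characterizations of quasiconvex and pseudoconvex functions are usually proved under a smooth renorming assumption. For the Fréchet subdifferential, it is enough that continuous convex functions be densely differentiable. We show that the analogous statement is false for the Dini and Hadamard subdifferentials. We construct, in ZFC, a nonseparable Gâteaux differentiability space with a closed subspace whose norm is nowhere Gâteaux differentiable. Thus, the class introduced by Larman and Phelps is not stable under closed subspaces. The same space carries a continuous function which is not quasiconvex and has no upper Dini subgradient at any point. The main step is to prove that $C(L)$ is a Gâteaux differentiability space for every zero-dimensional compact line $L$ in which limits of strictly monotone sequences are $G_\delta$ points.

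**Key Words.** Nonsmooth analysis, abstract subdifferential, quasiconvexity, pseudoconvexity, Gâteaux differentiability space, compact line.

## 1. Preliminaries

Aussel (Ref. 1) characterizes quasiconvexity and pseudoconvexity by means of the abstract subdifferential $\partial$ of Ref. 2. For instance, a lower semicontinuous function $f$ on a Banach space $X$ is quasiconvex if and only if $\partial f$ is quasimonotone. Two assumptions are made: $\partial$ is contained in the Clarke–Rockafellar or the upper Dini subdifferential, and $X$ has a $\partial$-smooth renorm. The second one gives access to the variational principle of Borwein and Preiss (Ref. 3).

It is natural to ask what the space really has to satisfy. Recall that a function $p$ is $\partial$-differentiable at $x$ if $\partial p(x)$ and $\partial(-p)(x)$ are both nonempty. The obvious candidate is the following condition.

**(D)** Every continuous convex function on an open convex subset of $X$ is $\partial$-differentiable on a dense subset of its domain.

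For the Clarke–Rockafellar subdifferential, both (D) and the characterizations hold in every Banach space. For the Fréchet subdifferential, (D) says that $X$ is an Asplund space. The mean value inequality, and with it the characterizations, then holds by the work of Fabian (Ref. 4) and of Mordukhovich and Shao (Ref. 5).

For the Dini and Hadamard subdifferentials, (D) says that continuous convex functions are densely Gâteaux differentiable. Such a space is called a *Gâteaux differentiability space* (GDS). The class was introduced in 1979 by Larman and Phelps (Ref. 6); see also Refs. 7 and 8. It contains the spaces with a Gâteaux smooth renorm (Ref. 3) and is stable under products with separable spaces (Ref. 9). Moors and Somasundaram (Ref. 10) proved that it is strictly larger than the class of weak Asplund spaces. To our knowledge, the basic question whether a closed subspace of a GDS is a GDS has remained open.

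We answer both questions in the negative with one explicit space. Recall that the upper Dini subdifferential is

$$\partial^{D+}f(x)=\Big\{x^*\in X^*:\ \langle x^*,v\rangle\le\limsup_{t\searrow0}\frac{f(x+tv)-f(x)}{t},\ \forall v\in X\Big\}.$$

It contains the lower Dini and lower Hadamard subdifferentials.

**Theorem 1.1.** Give $L=\{0,1\}^{\omega_1+1}$ the topology of the lexicographic order, and let $X=C(L)$. Then:

(i) $X$ is a GDS;

(ii) the functions which do not depend on the last coordinate form a closed subspace whose norm is nowhere Gâteaux differentiable;

(iii) there is a continuous function $f:X\to\mathbb R$, neither quasiconvex nor quasiconcave, such that $\partial^{D+}f(x)=\emptyset$ for every $x\in X$.

The difficulty lies in (i). Subgradients on $C(L)$ are measures, and what prevents their uniqueness is the presence of atoms whose positions vary with the base point. For the supremum norm there is a single atom, and a peak at a $G_\delta$ point fixes it; this is the observation of Čoban and Kenderov (Ref. 11). A general convex function may have infinitely many interacting atoms. We fix finitely many at a time, and show that the base points at which they stay fixed are numerous enough for the construction to continue.

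Let us set the notation. All spaces are real. A *compact line* is a linearly ordered set which is compact in its order topology. We identify $C(L)^*$ with the Radon measures on $L$ and denote its closed unit ball by $B^*$. The restriction of $\mu$ to $W$ is $\mu|_W$.

For a convex $1$-Lipschitz function $p$, the symbol $\partial p$ denotes the subdifferential of convex analysis. We use the following textbook facts (Refs. 7 and 12).

**(F1)** The map $\partial p$ is norm-to-weak\* upper semicontinuous, has closed graph, and has nonempty weak\* compact convex values in $B^*$. The function $p$ is Gâteaux differentiable at $u$ if and only if $\partial p(u)$ is a singleton.

**(F2)** $p(u+tv)=p(u)+t\max_{\mu\in\partial p(u)}\langle\mu,v\rangle+o(t)$ as $t\searrow0$.

**(F3)** A weak\* compact convex set is the weak\* closed convex hull of its extreme points. The weak\* open slices containing an extreme point form a base of its relative neighborhoods (Choquet's lemma).

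With $p^*$ the conjugate of $p$, put

$$\Delta(u,\mu)=p(u)+p^*(\mu)-\langle\mu,u\rangle\in[0,+\infty].$$

This quantity is weak\* lower semicontinuous in $\mu$, and vanishes exactly when $\mu\in\partial p(u)$. If $\mu\in\partial p(u+g)$, then $\Delta(u,\mu)\le2\|g\|$ and, for every $\nu$,

$$\Delta(u+g,\nu)=\Delta(u,\nu)-\Delta(u,\mu)+\langle\mu-\nu,g\rangle.\tag{1}$$

## 2. Fixing the Atoms of Subgradients

In this section, $L$ is a zero-dimensional compact Hausdorff space, $X=C(L)$, the function $p:X\to\mathbb R$ is convex and $1$-Lipschitz, and $U_0\subset X$ is nonempty and open. We set

$$Z_0=\emptyset,\qquad\eta_0=1,\qquad E_0=B^*,\qquad G_0=U_0,\qquad D_0=0.$$

**Definition 2.1.** A *chain of length $n\ge0$* consists of the following data, for $1\le j\le n$:

(a) an open set $U_j\subset U_{j-1}$ and a number $0<\eta_j\le\eta_{j-1}/2$;

(b) a finite set $Z_j\subset L$ containing $Z_{j-1}$, and a set $Y_j\subset Z_j\setminus Z_{j-1}$ of $G_\delta$ points of $L$;

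(c) pairwise disjoint clopen sets $W_{j,z}\ni z$ and real numbers $m_{j,z}$, for $z\in Z_j$, such that

$$\eta_{j-1}|m_{j,z}|\ge20\eta_j,\qquad\forall z\in Z_j\setminus Z_{j-1}.\tag{2}$$

These data must satisfy condition (4) below. Let $W_j=\bigcup_zW_{j,z}$. Let $T_j$ be the set of all $\mu\in B^*$ such that

$$\Big\|\mu|_{W_j}-\sum_{z\in Z_j}m_{j,z}\delta_{t_z}\Big\|\le\eta_j\tag{3}$$

for some points $t_z\in W_{j,z}$, with $t_z=z$ whenever $z\notin Y_j$. Let $P_j$ be the set of all $\mu\in B^*$ which satisfy (3) with $t_z=z$ for every $z$. Put

$$E_j=E_{j-1}\cap P_j,\qquad G_j=\{u\in U_j:\partial p(u)\subset E_j\},\qquad D_j(u)=\inf_{\nu\in E_j}\Delta(u,\nu).$$

The required condition is

$$\operatorname{ext}\partial p(u)\subset T_j,\qquad\forall u\in G_{j-1}\cap U_j.\tag{4}$$

Thus, on $G_j$ the atoms indexed by $Z_j$ are fixed. Condition (4) says that, once the atoms of the earlier levels are fixed, those of level $j$ have almost constant masses, although they may move.

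The sets $P_j$ and $E_j$ are convex and weak\* compact. Hence the infimum $D_j(u)$ is attained when it is finite. Clearly $D_{j-1}\le D_j$. From (2) and (3),

$$|\mu(\{z\})|\ge19\eta_j,\qquad\forall\mu\in P_j,\ \forall z\in Z_j\setminus Z_{j-1}.\tag{5}$$

For the rest of the section, fix a chain of length $n$.

A *box* is a family $V=(V_z)_{z\in Z_n}$ of clopen sets such that $z\in V_z\subset W_{j,z}$ whenever $z\in Z_j$. Its members are pairwise disjoint. We denote by $T_j(V)$ the set of those $\mu\in T_j$ for which the points in (3) can be chosen with $t_z\in V_z$. Inequality (3) is a closed condition on $(\mu,(t_z))$. By compactness, we obtain the following facts:

- each $T_j(V)$ is weak\* compact;
- if a downward directed family of boxes satisfies $\bigcap_VV_z=\{z\}$ for all $z\in Y_j$, then $\bigcap_VT_j(V)=P_j$.

For $z\in Z_j\setminus Z_{j-1}$, put $\lambda_z=\eta_{j-1}\operatorname{sign}m_{j,z}$. A *peak of height $h>0$ in $V$* is a function

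$$g=\sum_{z\in Z_n}\lambda_z\varphi_z,\qquad\varphi_z\in C(L),\quad0\le\varphi_z\le h\mathbf 1_{V_z},\quad\varphi_z(z)=h.$$

Such a function satisfies $\|g\|\le h$. A series of peaks in $V$ with summable heights is again a peak in $V$, and the heights add.

**Lemma 2.1.** Let $1\le j\le n$, let $u\in X$, and let $g$ be a peak of height $h$ in $V$. Suppose that

$$\mu\in T_j\cap\partial p(u+g),\qquad\nu\in P_j,\qquad\Delta(u,\nu)\le12\eta_jh.$$

Then $\mu\in T_j(V)$ and

$$\Delta(u+g,\nu)\le\Delta(u,\nu)-\Delta(u,\mu)+4\eta_jh.$$

**Proof.** Let $(t_z)$ be points for which $\mu$ satisfies (3). The part of $g$ indexed by $Z_j$ is supported in $W_j$ and has norm at most $h$. The remaining part has norm at most $\eta_jh$. Therefore,

$$\Big|\langle\mu,g\rangle-\sum_{z\in Z_j}\lambda_zm_{j,z}\varphi_z(t_z)\Big|\le2\eta_jh.$$

The same holds for $\nu$, with $t_z=z$. Subtracting, we get

$$\langle\mu-\nu,g\rangle\le4\eta_jh-\sum_{z\in Y_j}\lambda_zm_{j,z}\big(h-\varphi_z(t_z)\big).\tag{6}$$

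By (2), we have $\lambda_zm_{j,z}\ge20\eta_j$ for $z\in Y_j$. So the sum is nonnegative, and the stated inequality follows from (1).

Identity (1) also gives $\langle\mu-\nu,g\rangle\ge-\Delta(u,\nu)\ge-12\eta_jh$. If some $t_z$ were outside $V_z$, then (6) would give $\langle\mu-\nu,g\rangle\le-16\eta_jh$. Hence $\mu\in T_j(V)$. $\square$

The next result is the core of the paper. It bounds the distance to $G_j$ linearly in terms of $D_j$. The use of geometrically decreasing corrections recalls the iteration of Johnson and Wolfe (Ref. 13) for norm-attaining operators. Here the iterations are nested, one inside the other for each level of the chain.

**Proposition 2.1.** Let $0\le j\le n$, $u\in X$ and $H>0$. Suppose that the closed ball $\bar B(u,H)$ is contained in $U_n$ and that

$$D_j(u)\le6\eta_jH.$$

Then, for every box $V$, there is a peak $g$ of height $H$ in $V$ such that $u+g\in G_j$.

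**Proof.** We argue by induction on $j$. For $j=0$, any peak will do. Let $j\ge1$, and assume the result for $j-1$.

Put $h_k=2^{-k}H$, $u_0=u$ and $V^0=V$. We construct decreasing boxes $V^k$ and points $u_{k+1}=u_k+g_{k+1}$, where $g_{k+1}$ is a peak of height $h_{k+1}$ in $V^{k+1}$, such that

$$D_j(u_k)\le6\eta_jh_k.\tag{7}$$

Since the points of $Y_1\cup\dots\cup Y_n$ are $G_\delta$ points, we can also arrange that $\bigcap_kV^k_z=\{z\}$ for each of them.

Suppose that $u_k$ has been constructed. Then $\bar B(u_k,h_k)\subset\bar B(u,H)$. Choose $\nu_k\in E_j$ with $\Delta(u_k,\nu_k)=D_j(u_k)$. As the box $V'$ shrinks, the compact sets $E_{j-1}\cap T_j(V')$ decrease to $E_j$. By lower semicontinuity, we can take $V^{k+1}$ so small that

$$\Delta(u_k,\mu)\ge D_j(u_k)-\eta_jh_{k+1},\qquad\forall\mu\in E_{j-1}\cap T_j(V^{k+1}).\tag{8}$$

From (7),

$$D_{j-1}(u_k)\le D_j(u_k)\le12\eta_jh_{k+1}\le6\eta_{j-1}h_{k+1}.$$

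So the induction hypothesis gives a peak $g_{k+1}$ of height $h_{k+1}$ in $V^{k+1}$ with $u_{k+1}\in G_{j-1}$.

Take $\mu\in\operatorname{ext}\partial p(u_{k+1})$. By (4), it belongs to $E_{j-1}\cap T_j$. Lemma 2.1 shows that $\mu\in T_j(V^{k+1})$ and, together with (8), that

$$D_j(u_{k+1})\le\Delta(u_{k+1},\nu_k)\le5\eta_jh_{k+1}.$$

This completes the construction.

Let $g=\sum_{k\ge1}g_k$ and $w=u+g$. Then $g$ is a peak of height $H$ in $V$, and $w\in U_n\subset G_0$. We show successively that $w\in G_1,\dots,G_j$.

Suppose that $w\in G_{l-1}$, where $1\le l\le j$, and let $\mu\in\operatorname{ext}\partial p(w)$. By (4), $\mu\in T_l$. For each $k$, the function $w-u_k$ is a peak of height $h_k$ in $V^{k+1}$. Moreover,

$$\nu_k\in P_l,\qquad\Delta(u_k,\nu_k)\le6\eta_jh_k\le12\eta_lh_k.$$

Lemma 2.1, applied at level $l$, gives $\mu\in T_l(V^{k+1})$ for every $k$. Hence $\mu\in P_l$. By (F3), $\partial p(w)\subset P_l$, so $w\in G_l$. $\square$

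The set $G_n$ may have empty interior. Nevertheless, Proposition 2.1 lets us localize subgradients on it as if it were open. Call an open set $U\subset U_n$ *admissible* if it meets $G_n$, and put

$$\mathcal E(U)=\bigcup_{u\in G_n\cap U}\operatorname{ext}\partial p(u).$$

**Corollary 2.1.** Let $U$ be admissible, and let $O$ be a weak\* open set which meets $\mathcal E(U)$. Then there is an admissible set $U'\subset U$ such that $\partial p(U')\subset O$.

**Proof.** Choose $u\in G_n\cap U$ such that $O$ contains an extreme point of $\partial p(u)$. By (F3), there is $v\in X$ such that the set $F$ of maximizers of $\langle\cdot,v\rangle$ on $\partial p(u)$ lies in $O$.

Take $\nu\in F$. Then $\nu\in E_n$, and (F2) gives

$$D_n(u+tv)\le\Delta(u+tv,\nu)=o(t).$$

Apply Proposition 2.1 with $H=D_n(u+tv)/(6\eta_n)+t^2$. For small $t>0$, we obtain points

$$u_t=u+tv+g_t\in G_n\cap U,\qquad\|g_t\|=o(t).$$

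If $\mu_t\in\partial p(u_t)$, monotonicity gives $\langle\mu_t-\nu,tv+g_t\rangle\ge0$. Hence $\langle\mu_t,v\rangle\ge\langle\nu,v\rangle-o(1)$. By (F1), every cluster point of $\mu_t$ as $t\searrow0$ belongs to $F$.

Consequently, $\partial p(u_t)\subset O$ for small $t$. By upper semicontinuity, a small neighborhood of such a point $u_t$ can be taken as $U'$. $\square$

## 3. A Class of Gâteaux Differentiability Spaces

In this section, $L$ is a zero-dimensional compact line with the following property.

**(G)** The limit of every strictly monotone sequence in $L$ is a $G_\delta$ point of $L$.

Every clopen subset of $L$ is a finite union of clopen intervals. Hence a measure on $L$ is determined by its values on the clopen initial segments.

We first show that a chain can always be extended. Stabilizing the norm and the large atoms, as in Step 1 below, is in the spirit of the arguments used for split intervals in Refs. 10 and 14. The difference is that we work relative to $G_n$.

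**Proposition 3.1.** Consider a chain of length $n$ and an admissible set $U$. The chain can be extended to length $n+1$ in such a way that $U_{n+1}\subset U$, $G_{n+1}\ne\emptyset$, and

$$|\mu(I)-\mu'(I)|\le4\eta_n\tag{9}$$

for all $u\in G_{n+1}$, all $\mu,\mu'\in\partial p(u)$, and all clopen initial segments $I$.

**Proof.** Put

$$\varepsilon=\eta_n,\qquad\eta=\varepsilon^2/20,\qquad\theta=\eta\varepsilon/33.$$

To *shrink* $U$ will mean to replace it by an admissible subset. This can only decrease $\mathcal E(U)$.

*Step 1. The masses of the atoms.* Let $s=\sup\{\|\mu\|:\mu\in\mathcal E(U)\}$. The set $\{\mu:\|\mu\|>s-\theta\}$ is weak\* open. By Corollary 2.1, we can shrink $U$ so that

$$s-\theta<\|\mu\|\le s,\qquad\forall\mu\in\mathcal E(U).$$

Define $J(\mu)=\sum_{t\in L}\mu(\{t\})^2$, and choose $\nu\in\mathcal E(U)$ with

$$J(\nu)<\inf_{\mathcal E(U)}J+\theta.$$

There is a finite partition $\mathcal A$ of $L$ into clopen intervals such that

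$$\sum_{A\in\mathcal A}|\nu(A)|>s-\theta,\qquad\sum_{A\in\mathcal A}\nu(A)^2<J(\nu)+\theta.$$

Indeed, by regularity, as the partition is refined, $\sum|\nu(A)|$ increases to $\|\nu\|$ and $\sum|\nu|(A)^2$ decreases to $J(\nu)$. Using Corollary 2.1 again, shrink $U$ so that

$$\sum_{A\in\mathcal A}|\mu(A)-\nu(A)|<\theta,\qquad\forall\mu\in\partial p(U).\tag{10}$$

Let $\mu\in\mathcal E(U)$, and write $b_A=|\mu|(A)$. We have $\sum b_A\le s$ and $\sum|\mu(A)|>s-2\theta$. With (10), this gives

$$\sum_A\big|b_A-|\nu(A)|\big|<3\theta.\tag{11}$$

Since all masses are at most $1$,

$$\sum_Ab_A^2\le\sum_A\nu(A)^2+6\theta<J(\mu)+8\theta.$$

Let $a_A=\max_{t\in A}|\mu(\{t\})|$, attained at $t_A(\mu)$. Then $J(\mu)\le\sum a_Ab_A$, so

$$\sum_Ab_A(b_A-a_A)<8\theta.$$

Call a cell $A$ *large* if $|\nu(A)|\ge\varepsilon$, and let $W$ be the union of the large cells. For such a cell, (11) gives $b_A\ge\varepsilon/2$. Hence the sum of $b_A-a_A$ over the large cells is at most $16\theta/\varepsilon$. Also,

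$$\|\mu|_A-\nu(A)\delta_{t_A(\mu)}\|\le2(b_A-a_A)+|\mu(A)-\nu(A)|.$$

We conclude that

$$\Big\|\mu|_W-\sum_{A\text{ large}}\nu(A)\delta_{t_A(\mu)}\Big\|\le\frac{32\theta}{\varepsilon}+\theta\le\eta,\qquad\forall\mu\in\mathcal E(U).\tag{12}$$

In particular, for a large cell $A$ and a Borel set $C\subset A$,

$$t_A(\mu)\in C\iff|\mu(C)|>\varepsilon/2.\tag{13}$$

If $z\in Z_n$, then (5) gives $|\mu(\{z\})|\ge19\varepsilon$ for all $\mu\in\mathcal E(U)$. By (11) and (13), the cell $A$ containing $z$ is large, and $t_A(\mu)=z$ for all these $\mu$.

*Step 2. The positions of the atoms.* Consider the large cells one after another. If $t_A$ is constant on $\mathcal E(U')$ for some admissible $U'\subset U$, replace $U$ by $U'$, call $A$ *stationary*, and let $z_A$ be the constant value. Otherwise call $A$ *free*. Both properties persist under later shrinking. The cells which meet $Z_n$ are stationary. Let $U_{n+1}$ be the final set $U$.

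Let $A$ be free, let $U'\subset U$ be admissible, and let $t\in L$. Some $\mu\in\mathcal E(U')$ satisfies $t_A(\mu)\ne t$. Choose a clopen set $C\subset A$ containing $t_A(\mu)$ but not $t$. By (13) and Corollary 2.1, we can shrink $U'$ so that $t_A$ omits the value $t$ on $\mathcal E(U')$. Repeating this, we can exclude any finite set of values for all free cells at once.

Now fix $\bar u\in G_n\cap U$ and $H>0$ with $\bar B(\bar u,H)\subset U$. Let $U^*$ be the open ball of center $\bar u$ and radius $\eta H$. By the preceding paragraph, there is a sequence $\mu_k\in\mathcal E(U^*)$ such that, for each free cell $A$, the points $t_A(\mu_k)$ are pairwise distinct. After passing to a subsequence, each of these finitely many sequences is strictly monotone. By (G), it converges to a $G_\delta$ point $z_A\in A$.

Define the new level by

$$\eta_{n+1}=\eta,\qquad Z_{n+1}=\{z_A:A\text{ large}\},\qquad Y_{n+1}=\{z_A:A\text{ free}\},$$

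$$W_{n+1,z_A}=A,\qquad m_{n+1,z_A}=\nu(A).$$

Condition (2) holds because $\eta_n|\nu(A)|\ge\varepsilon^2=20\eta$. Condition (4) follows from (12). So we have a chain of length $n+1$.

*Step 3. The set $G_{n+1}$ is nonempty.* Let $\mu_\infty$ be a weak\* cluster point of $(\mu_k)$. It belongs to $E_n$. Passing to the limit in (12) shows that it belongs to $P_{n+1}$.

Each $\mu_k$ is a subgradient at a point of $U^*$, so $\Delta(\bar u,\mu_k)\le2\eta H$. Thus,

$$D_{n+1}(\bar u)\le\Delta(\bar u,\mu_\infty)\le2\eta H.$$

Proposition 2.1, applied to the extended chain, provides a point of $G_{n+1}$.

*Step 4. Proof of (9).* A clopen initial segment $I$ cuts at most one cell $A_0$ of $\mathcal A$; every other cell is contained in $I$ or disjoint from it. Let $r(I)$ be the sum of $\nu(A)$ over the cells contained in $I$. Add $\nu(A_0)$ to this sum if $A_0$ exists, is large, and $z_{A_0}\in I$.

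Let $u\in G_{n+1}$ and $\mu\in\operatorname{ext}\partial p(u)$. Then $\mu\in\mathcal E(U)\cap P_{n+1}$. We use (10) on the cells contained in $I$. On $A_0$ we use $\mu\in P_{n+1}$ if $A_0$ is large, and (11) otherwise. This gives

$$|\mu(I)-r(I)|\le\theta+\max\{\eta,\varepsilon+3\theta\}\le2\varepsilon.$$

By (F3), the same bound holds for every $\mu\in\partial p(u)$. This proves (9). $\square$

**Theorem 3.1.** Let $L$ be a zero-dimensional compact line with property (G). Then $C(L)$ is a GDS.

**Proof.** Let $p$ be continuous and convex on an open convex subset of $C(L)$. Every nonempty open subset of its domain contains an open ball $U_0$ on which $p$ is Lipschitz. It suffices to find a point of Gâteaux differentiability in $U_0$.

Replace $p$ by the supremum of its supporting affine functions at the points of $U_0$, and divide by a positive constant. We may then assume that $p$ is convex and $1$-Lipschitz on $C(L)$.

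Starting from the chain of length $0$, we apply Proposition 3.1 repeatedly. Whenever a point $z\in Y_j$ appears, we fix a decreasing sequence $(C_{z,k})_{k\ge1}$ of clopen sets with intersection $\{z\}$. Before extending the chain of length $n$, we choose an admissible set $U$ such that:

(a) $\overline U\subset U_n$ and $\operatorname{diam}U\le2^{-n}$;

(b) $|\mu(C_{z,k})-\mu'(C_{z,k})|\le2^{-n}$ for all $\mu,\mu'\in\partial p(U)$, all $z\in Y_1\cup\dots\cup Y_n$, and all $k\le n$.

This is possible because $G_n\ne\emptyset$ and by Corollary 2.1.

By (a), the sets $U_n$ have a unique common point $u$. Choose $u_n\in G_n$ and $\nu_n\in\partial p(u_n)$. Then $u_n\to u$, so a weak\* cluster point $\nu$ of $(\nu_n)$ satisfies

$$\nu\in\partial p(u)\cap\bigcap_jE_j.$$

By (b), every $\mu\in\partial p(u)$ agrees with $\nu$ on all the sets $C_{z,k}$. With (5), we obtain

$$|\mu(\{z\})|=|\nu(\{z\})|\ge19\eta_j,\qquad\forall z\in Y_j.\tag{14}$$

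We claim that $u\in G_j$ for every $j$. This is true for $j=0$. If $u\in G_{j-1}$, then each $\mu\in\operatorname{ext}\partial p(u)$ belongs to $T_j$, by (4). If $t_z\ne z$ in (3) for some $z\in Y_j$, then $|\mu(\{z\})|\le\eta_j$, contrary to (14). Hence $\mu\in P_j$, and (F3) gives $u\in G_j$.

It follows that (9) holds at $u$ for every $n$. Since $\eta_n\to0$, any two elements of $\partial p(u)$ agree on all clopen initial segments. So $\partial p(u)$ is a singleton, and $p$ is Gâteaux differentiable at $u$. $\square$

**Corollary 3.1.** Let $K$ be any compact line, and order $L=K\times\{0,1\}$ lexicographically. Then $C(L)$ is a GDS. In particular, $C(K)$ is isometric to a closed subspace of a GDS.

**Proof.** The order of $L$ is complete, so $L$ is a compact line.

Every interval $[s,t]$ of $L$ with $s<t$ contains two consecutive points. Indeed, either it contains a pair $(c,0),(c,1)$, or $s$ and $t$ are themselves consecutive. Hence $L$ is zero-dimensional.

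Let $(a_k,i_k)$ be strictly increasing, and let $a=\sup a_k$. Each first coordinate occurs at most twice, so $a>a_k$ for all $k$. The sequence converges to $(a,0)$, and

$$\{(a,0)\}=\bigcap_k\ \big](a_k,i_k),(a,1)\big[.$$

Decreasing sequences are treated in the same way. Thus (G) holds, and Theorem 3.1 applies.

Finally, composition with the continuous surjection $L\to K$ embeds $C(K)$ isometrically in $C(L)$. $\square$

## 4. The Subspace Problem

Splitting the points of a compact line can create $G_\delta$ points where there were none. We combine this with the known link between such points and differentiability of the supremum norm (Ref. 11).

**Lemma 4.1.** Let $K=\{0,1\}^{\omega_1}$, ordered lexicographically. The norm of $C(K)$ is nowhere Gâteaux differentiable.

**Proof.** The order is complete, so $K$ is a compact line. For $a\in K$ and $\alpha<\omega_1$, let $a^\alpha$ be obtained by changing the coordinate $\alpha$ of $a$.

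Suppose that $b\ne a$ first differs from $a$ at the coordinate $\beta$. Then $a^\alpha$ and $a$ lie strictly on the same side of $b$ for every $\alpha>\beta$. So each neighborhood of $a$ contains $a^\alpha$ for all but countably many $\alpha$. Hence $K$ has no $G_\delta$ point.

Let $u\in C(K)$ be nonzero. The set $\{t:|u(t)|=\|u\|\}$ is a nonempty $G_\delta$ set, so it contains two distinct points $s$ and $t$. The measures $(\operatorname{sign}u(s))\delta_s$ and $(\operatorname{sign}u(t))\delta_t$ are distinct subgradients of the norm at $u$. The norm is not differentiable at $0$ either. $\square$

**Theorem 4.1.** There is a GDS with a closed subspace which is not a GDS.

**Proof.** Take $K$ as in Lemma 4.1. Then $K\times\{0,1\}$ is the lexicographic line $L=\{0,1\}^{\omega_1+1}$. By Corollary 3.1, $C(L)$ is a GDS. The functions which do not depend on the last coordinate form a closed subspace isometric to $C(K)$, and Lemma 4.1 applies to it. $\square$

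This proves assertions (i) and (ii) of Theorem 1.1.

## 5. Quasiconvexity and Pseudoconvexity

We recall the notions of Ref. 1. The mixed properties used there for quasiconvexity and quasiconcavity are

$$(Q_s)\qquad\exists x^*\in\partial f(x):\langle x^*,y-x\rangle>0\ \Longrightarrow\ f(z)\le f(y),\quad\forall z\in[x,y],$$

$$(Q^-)\qquad\exists x^*\in\partial f(x):\langle x^*,y-x\rangle<0\ \Longrightarrow\ f(z)\ge f(y),\quad\forall z\in[x,y].$$

A function $f$ is *pseudoconvex* if $f(x)\le f(y)$ whenever $\langle x^*,y-x\rangle\ge0$ for some $x^*\in\partial f(x)$. The map $\partial f$ is *quasimonotone* if

$$\langle x^*,y-x\rangle>0\ \Longrightarrow\ \langle y^*,y-x\rangle\ge0,\qquad\forall x^*\in\partial f(x),\ \forall y^*\in\partial f(y).$$

It is *pseudomonotone* if the second inequality can be taken strict.

The only axiom of an abstract subdifferential that we need is that $0\in\partial f(x)$ at each local minimum.

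**Theorem 5.1.** Let $X$ be the GDS of Theorem 4.1. There are continuous functions $f,\tilde f:X\to\mathbb R$ with the following properties, for every abstract subdifferential $\partial\subset\partial^{D+}$.

(i) One has $\partial f(x)=\emptyset$ for all $x$. Thus $f$ is pseudoconvex, satisfies $(Q_s)$ and $(Q^-)$, and has a quasimonotone subdifferential. However, $f$ is neither quasiconvex nor quasiconcave.

(ii) The map $\partial\tilde f$ is pseudomonotone, but $\tilde f$ is not pseudoconvex.

**Proof.** (i) Let $S\subset X$ be the closed subspace isometric to $C(K)$, and let $Q:X\to X/S$ be the quotient map. By the Bartle–Graves theorem (Ref. 12), a bounded linear surjection between Banach spaces has a continuous right inverse. Let $\sigma$ be such an inverse of $Q$, translated so that $\sigma(0)=0$.

The map $R(x)=x-\sigma(Qx)$ is continuous from $X$ to $S$, and

$$R(0)=0,\qquad R(x+v)=R(x)+v,\quad\forall x\in X,\ \forall v\in S.$$

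Choose a unit vector $e\in S$ and $\ell\in X^*$ with $\langle\ell,e\rangle=1$. Define

$$f(x)=\langle\ell,x\rangle^2-\|R(x)\|.$$

Fix $x\in X$. By Lemma 4.1, there is $v\in S$ such that

$$c=\lim_{t\searrow0}\frac{\|R(x)+tv\|+\|R(x)-tv\|-2\|R(x)\|}{t}>0.$$

The one-sided directional derivatives of $f$ at $x$ in the directions $v$ and $-v$ exist, and their sum is $-c$. An element $x^*\in\partial^{D+}f(x)$ would therefore satisfy

$$0=\langle x^*,v\rangle+\langle x^*,-v\rangle\le-c,$$

which is impossible. So $\partial^{D+}f(x)=\emptyset$.

Finally, $f(te)=t^2-|t|$. The values at $t=-1/2,0,1/2$ rule out quasiconvexity, and those at $t=0,1/2,1$ rule out quasiconcavity.

(ii) Let $\tilde f=\min\{f,1\}$. If $f(x)\le1$, then $\tilde f\le f$ with equality at $x$, so $\partial^{D+}\tilde f(x)=\emptyset$. If $f(x)>1$, then $\tilde f$ is constant near $x$, so $\partial\tilde f(x)=\{0\}$.

Thus every subgradient of $\tilde f$ is zero, and $\partial\tilde f$ is pseudomonotone. But $0\in\partial\tilde f(2e)$, while $\tilde f(2e)=1>0=\tilde f(0)$. $\square$

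This completes the proof of Theorem 1.1.

## 6. Final Remarks

(i) By Theorem 5.1, condition (D) cannot replace the $\partial$-smooth renorm in Proposition 1.1, Theorems 2.1 and 2.2, Proposition 3.1, or Theorems 4.1 and 4.2 of Ref. 1. This is so for the lower Hadamard and both Dini subdifferentials, even for continuous real-valued functions. In this respect they differ from the Fréchet and Clarke–Rockafellar subdifferentials.

(ii) Taking $K=[0,1]$ in Corollary 3.1 shows that the continuous functions on the double arrow space form a GDS. This space is known not to be weak Asplund (Refs. 8 and 11), so it is an explicit example of the phenomenon discovered in Ref. 10. The author has an unverified recollection of the opposite assertion, that this space is not a GDS, being attributed to Talagrand. Such an assertion would be incompatible with Corollary 3.1, whose proof uses only (F1)–(F3) and elementary topology and measure theory.

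(iii) Two related questions are not settled here. The functions of Theorem 5.1 are continuous, and we do not know whether a GDS can carry a locally Lipschitz function with the same properties. Our example also says nothing about closed subspaces of weak Asplund spaces.
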